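# Weight Normalization Provably Has a Sharp Robustness Threshold on Orthonormal GMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a two-layer network with activation $\mathrm{ReLU}^p$, $p>2$, is known to find a nearly optimal robust classifier for orthonormal Gaussian mixtures when each neuron is divided by $\|w\|^{p-1}$. In experiments, training fails to do so once this factor is removed, although the function class does not change. This paper determines how much normalization is needed. We divide each neuron by $\|w\|^{p-m}$, where $1<m\le p$, and identify the trained network in the limit of small random initialization and small noise. If $m(m-1)<p(p-2)$, every cluster receives its own neuron and the robust radius is the optimal $\sqrt2/2$. If $m(m-1)>p(p-2)$, one neuron absorbs a constant fraction of the clusters of its class, and for two classes of $K/2$ clusters the radius is $O(1/\sqrt K)$, however wide the network is. At equality, large width restores the optimal radius. The threshold differs from the one predicted by norm minimization.

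## 1. Introduction

Neural networks that classify accurately can often be fooled by small input perturbations (Szegedy et al., 2014), and the training algorithm can be the cause. On data made of $K$ orthogonal clusters, gradient flow (GF) on a ReLU network reaches a robust radius of only $O(1/\sqrt K)$, although a constant radius is attainable (Frei et al., 2023). The reason is that the neurons average the clusters of each class (Min & Vidal, 2024; Li et al., 2025).

Min & Vidal (2025) prove that their pReLU network, whose neurons are $v\,\sigma^p(\langle w,x\rangle)/\|w\|^{p-1}$ with $p>2$, avoids this averaging and approaches the optimal radius $\sqrt2/2$. Their Appendix B.2 also reports that the plain network, with neurons $v\,\sigma^p(\langle w,x\rangle)$, does not become robust. The two networks are the endpoints of the family

$$f(x;\theta)=\sum_{j=1}^h v_j\frac{\sigma^p(\langle w_j,x\rangle)}{\|w_j\|^{p-m}},\qquad 1\le m\le p, \tag{1}$$

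in which each neuron is homogeneous of degree $m$ in $w_j$. All members represent the same functions. We therefore ask: *How much normalization does gradient flow need in order to find a robust classifier?*

**Orthonormal Gaussian mixture model.** There are $K$ equally likely clusters $\mathcal N(\mu_k,\alpha^2I/D)$ with orthonormal centers $\mu_1,\dots,\mu_K\in\mathbb R^D$. The first $K_1\ge1$ clusters have label $y_k=1$, and the other $K_2\ge 1$ have label $y_k=-1$.

**A sharp threshold.** Let $m_*$ be the positive root of $m(m-1)=p(p-2)$:

$$m_*=\tfrac12+\sqrt{p(p-2)+\tfrac14}\ \in\ \left(p-1,\ p-\tfrac12\right).$$

**Theorem** (Theorem 1 & Corollary 1, informal). *Let $1<m\le p$ and $K_1=K_2$, and let the initialization and the noise be small. If $m<m_*$, GF finds a classifier with the optimal robust radius $\sqrt2/2$. If $m>m_*$, it fits the data with robust radius $O(1/\sqrt K)$, regardless of how large the width is. If $m=m_*$, it attains the optimal radius with probability tending to one as the width grows.*

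For example, dividing each neuron by $\|w\|$ suffices for every $p>2$, and dividing by $\sqrt{\|w\|}$ never does. The case $m=p$ gives an explanation of the experiment above. At $m=1$, the inequality $m(m-1)<p(p-2)$ becomes the condition $p>2$ of Min & Vidal (2025).

**Two competing time scales.** A neuron of size $\epsilon$ needs time $\epsilon^{-(m-1)}$ to grow and fit one cluster. As it grows, its correlations with the other centers fall to order $\epsilon^{p/m}$. It can then amplify these correlations and capture further clusters in time $\epsilon^{-p(p-2)/m}$. The outcome depends on whether new neurons reach those clusters first.

**Notation.** We write $\sigma(a)=\max\{a,0\}$, $[K]=\{1,\dots,K\}$ and $K_{\min}=\min\{K_1,K_2\}$. For a vector $b_j$, we write $b_{jk}=\langle b_j,\mu_k\rangle$. Norms are Euclidean, and $p>2$ throughout.

## 2. Partition Classifiers and Their Robustness

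We first describe the classifiers that training will produce. Let $\mathcal S=(S_j)_{j\in[h]}$ be a partition of $[K]$ into possibly empty blocks, such that all clusters in $S_j$ have the same label $s_j$. Define

$$F_{\mathcal S}(x)=\sum_j s_j\,\sigma^p\Big(\sum_{k\in S_j}\langle\mu_k,x\rangle\Big).$$

Every such function satisfies $F_{\mathcal S}(\mu_k)=y_k$. The partition into singletons gives the classifier $F^{(p)}$ of Min & Vidal (2024).

**Robust radius.** Let

$$\mathrm{rad}_k(f)=\inf\{\|e\|:y_kf(\mu_k+e)\le0\},\qquad \mathrm{rad}(f)=\min_k\mathrm{rad}_k(f).$$

The centers are $\sqrt2$ apart, so $\mathrm{rad}(f)\le\sqrt2/2$ for every $f$. Let $M_+$ and $M_-$ be the largest block sizes in the two classes.

**Proposition 1.** *For $k\in S_j$ we have $\mathrm{rad}_k(F_{\mathcal S})=(|S_j|+M_{-s_j})^{-1/2}$. Hence*

$$\mathrm{rad}(F_{\mathcal S})=(M_++M_-)^{-1/2}.$$

*If $f\to F_{\mathcal S}$ locally uniformly, then $\mathrm{rad}_k(f)\to\mathrm{rad}_k(F_{\mathcal S})$. If also $\alpha\to0$, the test error of $f$ on cluster $k$ under attacks of radius $r$ tends to $0$ for $r<\mathrm{rad}_k(F_{\mathcal S})$ and to $1$ for $r>\mathrm{rad}_k(F_{\mathcal S})$.*

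**What norm minimization predicts.** Small initialization is often associated with interpolators of minimal norm. Here these can be computed.

**Proposition 2.** *Let $h\ge K$, and minimize $\|\theta\|$ subject to $f(\mu_k;\theta)=y_k$ for all $k$, where a neuron with $w_j=0$ has output zero. If $m<p-1$, every minimizer represents $F^{(p)}$. If $m>p-1$, every minimizer represents the partition classifier with one block per class, whose radius is $1/\sqrt K$.*

Both proofs are in Appendix A. Norm minimization thus suggests a threshold at $m=p-1$. We show next that the threshold for GF is strictly larger.

## 3. The Partition Selected by Gradient Flow

### 3.1. Preliminaries: training with partial normalization

From now on, $1<m\le p$.

**Loss and balanced dataset.** Each cluster $k$ contributes $N$ points $x_i=\mu_k+\alpha\xi_i$, with $\xi_i\sim\mathcal N(0,I/D)$. Let $\mathbb E_k$ denote the average over these points, and let $r(x)=y_k-f(x;\theta)$ be the residual on them. We study

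$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L=\tfrac12\sum_k\mathbb E_k[r^2].$$

**Assumption 1** (Small, random and balanced initialization). *We have $w_j(0)=\epsilon w_{j0}$ and $v_j(0)=s_j\|w_j(0)\|/\sqrt m$. The initialization shape consists of independent vectors $w_{j0}\sim\mathcal N(0,I)$ and independent uniform signs $s_j$.*

We say that neuron $j$ *sees* the clusters in

$$V_j=\{k:\ y_k=s_j,\ \langle w_{j0},\mu_k\rangle>0\}.$$

**Assumption 2** (Coverage). *Every cluster is seen by at least one neuron, and by at least $K$ neurons if $m<m_*$.*

We let $\epsilon\to0$, holding $D,K,N,h$, the shape and the $\xi_i$ fixed.

**Assumption 3** (Small noise). *The noise level $\alpha=\alpha(\epsilon)\ge0$ satisfies*

$$\alpha+\alpha^2\epsilon^{1-m}=o(\epsilon^\nu),\qquad \nu=\min\Big\{\frac pm,\ \frac{m-1}{p-2}\Big\}.$$

For $m=p$ this reads $\alpha=o(\epsilon^{p/2})$. As $m\downarrow1$ the required exponent tends to zero, so the noise may be much larger than the initialization.

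**Straightening the dynamics.** Set

$$\delta=\epsilon^{p/m},\qquad \eta=\frac{m(m-1)}p,\qquad d=\frac{m(m+1)}p,\qquad \lambda=\eta-(p-2).$$

The number $\lambda$ has the sign of $m-m_*$.

**Lemma 1.** *Let $b_j=m^{-1/(2d)}\|w_j\|^{p/m-1}w_j$. The flow exists for all time, and no $b_j$ vanishes. After rescaling time by a constant depending only on $p$ and $m$,*

$$f(x)=\sum_js_j\|b_j\|^{d-p}\sigma^p(\langle b_j,x\rangle),\qquad
\dot b_j=s_j\|b_j\|^{\lambda}\sum_k\mathbb E_k\big[r(x)\,\sigma^{p-1}(\langle b_j,x\rangle)\,x\big]. \tag{2}$$

We use this time unit below. We write $b_j(0)=\delta\beta_j$, where $\beta_j$ does not depend on $\epsilon$. In (2), each neuron has its own learning rate $\|b_j\|^\lambda$. Growth speeds the neuron up when $m>m_*$ and slows it down when $m<m_*$.

### 3.2. Main results: a sharp threshold at $m(m-1)=p(p-2)$

#### 3.2.1. A race between dormant neurons

The following process assigns to each cluster $k$ an *owner* $o(k)$ and a learning time $\tau_k$.

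**Definition 1** (The race). Suppose $\lambda\ne0$. Initially all neurons are *dormant*, $B_j(0)=\beta_j$, and the set of unlearned clusters is $U=[K]$. Each dormant neuron follows

$$\frac{dB_j}{d\tau}=\|B_j\|^\lambda\sum_{k\in U}s_jy_k\,\sigma^{p-1}(B_{jk})\,\mu_k. \tag{3}$$

When some $B_j$ blows up, neuron $j$ stops being dormant. Call the index $k$ of its diverging coordinate its *leading cluster*, and set

$$S_j=\{k\}\quad\text{if }\lambda<0,\qquad S_j=U\cap V_j\quad\text{if }\lambda>0.$$

The clusters in $S_j$ receive owner $j$, receive the current time as their learning time, and leave $U$. Neurons that never blow up have $S_j=\emptyset$.

If $\lambda=0$, let $o(k)$ maximize $\beta_{jk}$ among the neurons with $s_j=y_k$. Set $\tau_k=\beta_{o(k)k}^{2-p}/(p-2)$ and $S_j=o^{-1}(j)$.

**Lemma 2.** *For almost every shape satisfying Assumption 2, the numbers $\beta_{jk}$ are nonzero and distinct, and Definition 1 yields a partition $\mathcal S$ of $[K]$ with $S_j\subseteq V_j$ and finite $\tau_k$. If $\lambda\neq0$, no two neurons blow up simultaneously, and at each blow-up the component of $B_j$ orthogonal to the leading center stays bounded.*

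#### 3.2.2. Convergence to the partition classifier

**Theorem 1.** *Let $p>2$ and $1<m\le p$, and suppose Assumptions 1–3 hold. For almost every shape and all $T>T_0>\max_k\tau_k$,*

$$\lim_{\epsilon\to0}\ \sup_{T_0\le\epsilon^{m-1}t\le T}\ \sup_{\|x\|\le1}\big|f(x;\theta(t))-F_{\mathcal S}(x)\big|=0,$$

*where $\mathcal S$ is the partition of Definition 1. In particular:*

1. *If $m<m_*$, then $F_{\mathcal S}=F^{(p)}$.*
2. *If $m=m_*$, cluster $k$ goes to the neuron of sign $y_k$ that maximizes $\|w_{j0}\|^{p/m-1}\langle w_{j0},\mu_k\rangle$.*
3. *If $m>m_*$, each neuron that grows takes every cluster that it sees and that no earlier neuron has taken.*

By homogeneity in $x$ and Proposition 1, the robust radius of the trained network converges to $\rho:=\mathrm{rad}(F_{\mathcal S})$. The probabilities below refer to the shape and include the event that Assumption 2 holds.

**Corollary 1** (Robustness threshold).

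1. *If $m<m_*$ and $h\ge8K$, then $\rho=\sqrt2/2$ with probability at least $1-Ke^{-h/32}$.*
2. *If $m=m_*$, then $\mathbb P(\rho=\sqrt2/2)\to1$ as $h\to\infty$.*
3. *If $m>m_*$, then for every $h$,*
$$\mathbb P\big(\rho\le2/\sqrt{K_{\min}}\big)\ge1-K(3/4)^h-e^{-K_{\min}/8}.$$
*Moreover, $\sqrt K\rho\to\sqrt2$ in probability whenever $K_{\min}\to\infty$, $K(3/4)^h\to0$ and $\log h=o(K_{\min})$.*

**Gradient flow can be more robust than norm minimization.** For $p-1<m<m_*$, GF attains radius $\sqrt2/2$, whereas every minimum-norm interpolator of the centers has radius $1/\sqrt K$. It is known that small initialization need not minimize a norm (Razin & Cohen, 2020; Chistikov et al., 2023). Here the discrepancy is worth a factor $\sqrt{K/2}$ in robustness.

**Comparison with prior work: one neuron per feature.** The closest result is Theorem 1 of Min & Vidal (2025), which treats $m=1$. Recovery of individual orthogonal directions is also known in tensor and teacher–student problems with spherical or two-homogeneous parametrizations (Ge et al., 2021; Ben Arous et al., 2024; Ren et al., 2025). The idea that initial correlations decide a race between directions appears in these works. Wu et al. (2020) show that weight normalization in linear regression shrinks the weight component orthogonal to the data, an effect related to Lemma 1. To our knowledge, neither the family (1) nor its threshold has been analyzed before.

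**Comparison with prior work: saddle-to-saddle dynamics.** Kumar & Haupt (2025) follow general homogeneous networks up to the first saddle after the origin. Kunin et al. (2025), whose term "dormant" we borrow, propose a limit in which the grown neurons equilibrate between successive activations, and they prove it for diagonal linear networks. Theorem 1 follows a nonlinear network through all its activations. It shows that, within (1), grown neurons exhaust the available clusters before the next activation precisely when $m>m_*$.

For ReLU networks on orthogonal inputs, Town et al. (2026), building on Boursier et al. (2022), obtain a limit process governed by the same sets $V_j$. The chance collisions at $m=m_*$ resemble the incidental polysemanticity of Lecomte et al. (2024).

**Limitations.** The theorem is asymptotic in $\epsilon$ and gives no rate. It uses the square loss, a balanced initialization, and noise that vanishes polynomially with $\epsilon$. For $\alpha>0$ it covers any fixed multiple of the learning time. For $\alpha=0$ it extends to $T=\infty$ (Remark 1 in Appendix E).

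#### 3.2.3. Proof sketch

**Overall proof.** We stop the flow if some neuron acquires too large a component outside its predicted block. We then show that this stopping rule is never triggered.

**Residuals** (Appendix C). Before the stopping time, each cluster is fitted essentially by its owner alone. On the time scale $\delta^{-\eta}=\epsilon^{1-m}$, its residual switches abruptly from $y_k$ to $0$. The small neurons therefore follow (3).

**Activation** (Appendix D). After a neuron has grown, its remaining coordinates of order $\delta$ need time $\delta^{2-p}=\delta^\lambda\delta^{-\eta}$ to change appreciably. Relative to the race, they move instantly when $\lambda>0$ and are frozen when $\lambda<0$. An induction over the activations completes the proof (Appendix E).

## 4. Conclusion

For polynomial ReLU networks on orthonormal mixtures, robustness after training depends jointly on the activation degree and the normalization. In the small-initialization, small-noise limit, the boundary is the curve $m(m-1)=p(p-2)$. It marks the point at which reusing a grown neuron becomes faster than growing a new one. Classification losses and correlated centers remain to be studied.

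## A. Partition Classifiers

**Proof of Proposition 1.** The vectors $a_j=\sum_{k\in S_j}\mu_k$ are mutually orthogonal. Fix $k\in S_j$, and put $n=|S_j|$ and $M=M_{-s_j}$. Given $e$, let $e'$ be its projection on $a_j$, and let $e''$ be its projection on the span of the centers of the other class. Since $p\ge2$,

$$y_kF_{\mathcal S}(\mu_k+e)\ge\sigma^p(1-\sqrt n\|e'\|)-(\sqrt M\|e''\|)^p.$$

By Cauchy–Schwarz, this is positive when $\|e\|<(n+M)^{-1/2}$.

Conversely, let $S_i$ be a largest block of the other class and take $e=t(a_i-a_j)$. Then $\|e\|=t\sqrt{n+M}$, and the margin equals $\sigma^p(1-tn)-(tM)^p$. This is strictly negative for $t>1/(n+M)$.

The margin is thus bounded below by a positive number on every smaller closed ball, and is negative somewhere inside every larger ball. Both properties persist under locally uniform convergence. The last claim follows because a test point converges in probability to its center as $\alpha\to0$. ∎

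**Proof of Proposition 2.** Write neuron $j$ as $s_j\sigma^p(\langle z_j,x\rangle)$, where $\|z_j\|^p=|v_j|\|w_j\|^m$. Given $z_j$, the minimum of $\|w_j\|^2+v_j^2$ is a constant multiple of $\|z_j\|^q$, with $q=2p/(m+1)\le p$. Interpolation requires $\sum_{j:s_j=y_k}\sigma^p(z_{jk})\ge1$ for every $k$.

If $m<p-1$, then $q>2$ and

$$\sum_j\|z_j\|^q\ge\sum_k\sum_{j:s_j=y_k}\sigma^q(z_{jk})\ge K.$$

The value $K$ is attained. Equality in the first step forces each nonzero $z_j$ to be a positive multiple of a center with label $s_j$. Interpolation then gives $f=F^{(p)}$.

If $m>p-1$, then $q<2$ and

$$\sum_{s_j=1}\|z_j\|^q\ge\Big(\sum_{s_j=1}\|z_j\|^2\Big)^{q/2}\ge\Big(\sum_{k\le K_1}\Big(\sum_{s_j=1}\sigma^p(z_{jk})\Big)^{2/p}\Big)^{q/2}\ge K_1^{q/2}.$$

Equality holds exactly when there is one nonzero positive neuron and it equals $\sum_{k\le K_1}\mu_k$. The negative class is treated in the same way, and the two bounds are attained together. ∎

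## B. The Threshold, Part One: Neuron Dynamics and the Race

**Proof of Lemma 1.** Drop the index $j$. The loss is non-increasing, and $\|\theta(t)-\theta(0)\|^2\le t\mathcal L(\theta(0))$. Since $f$ has degree $m$ in $w$ and degree one in $v$, the quantity $\|w\|^2-mv^2$ is conserved. Hence $v=s\|w\|/\sqrt m$ and $\|\dot w\|\le C\|w\|^m$. As $m>1$, the vector $w$ cannot reach zero in finite time. The flow therefore exists globally.

Let $u=w/\|w\|$, and let $G(u)=\sum_k\mathbb E_k[r\,\sigma^p(\langle u,x\rangle)]$ with $r$ held fixed. Then

$$\dot w=v\|w\|^{m-1}\big(\nabla G(u)-(p-m)G(u)u\big).$$

The Jacobian of $w\mapsto b$ is $\frac{\|b\|}{\|w\|}\big(I+(\frac pm-1)uu^\top\big)$. Because $\langle u,\nabla G(u)\rangle=pG(u)$, the radial corrections cancel and

$$\dot b=s\,m^{-1/2}\|b\|\,\|w\|^{m-1}\nabla G(u).$$

Now $\|w\|^{m-1}$ is a constant multiple of $\|b\|^\eta$, and $|v|\|w\|^m=\|b\|^d$. This gives (2). ∎

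**Proof of Lemma 2.** The $\beta_j$ are independent and have densities. This gives the first claim and settles the case $\lambda=0$.

Let $\lambda\neq0$. The field in (3) is $C^1$ away from zero and homogeneous of degree $1+\eta>1$, so solutions can end only by blowing up. Put $\Lambda_j=\int_0^\tau\|B_j\|^\lambda$. While $k\in U$ and $\beta_{jk}>0$,

$$B_{jk}^{2-p}=\beta_{jk}^{2-p}-(p-2)s_jy_k\Lambda_j. \tag{B.1}$$

All other components are constant. Only the coordinates in $U\cap V_j$ increase, and their values $B_{jk}^{2-p}$ differ by nonzero constants. So only the largest can diverge, and the rest of $B_j$ stays bounded. That largest coordinate satisfies $dB_{jk}/d\tau\ge cB_{jk}^{1+\eta}$, and it does blow up unless $U$ changes first.

Suppose $j$ takes part in the first tie. Until that time, the race agrees with the race from which $j$ is deleted. Fix the signs and all $\beta_i$ with $i\ne j$. This leaves finitely many possibilities for the time $\tau''$ of the tie, the preceding event time $\tau'$ (possibly zero), and the history of $U$.

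The map $\beta_j\mapsto B_j(\tau')$ is a $C^1$ diffeomorphism between open sets. On $[\tau',\tau'')$ the equation is autonomous, and multiplying $B_j(\tau')$ by $c>0$ multiplies its remaining lifetime by $c^{-\eta}$. The values that blow up exactly at $\tau''$ therefore meet each ray at most once and form a null set. By Fubini's theorem, ties have probability zero.

Finally, let $k\in U$. If $\lambda>0$, every neuron that sees $k$ is still dormant. If $\lambda<0$, at most $K-1$ neurons have blown up. In both cases Assumption 2 provides a dormant neuron that sees $k$, so another blow-up occurs. Each blow-up shrinks $U$, and the race ends with $U=\emptyset$. ∎

## C. The Threshold, Part Two: Residuals

Fix a shape as in Lemma 2 and $T>\max_k\tau_k$. Put

$$\omega=\epsilon^\nu,\qquad \chi=\alpha+\delta^\eta,\qquad d_0=\min\{d,p\}.$$

If $\lambda\ge0$, then $\omega=\delta$. If $\lambda<0$, then $\omega^{p-2}=\delta^\eta$ and $\delta=o(\omega)$. Assumption 3 and the inequalities $\eta\le p-1$ and $\eta<d$ give

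$$\alpha+\alpha^2\delta^{-\eta}=o(\omega),\qquad\omega^{p-1}\le\delta^\eta,\qquad\delta^{d_0}\le\delta^\eta. \tag{C.1}$$

**Constants.** Choose $A_0\ge\max_j\|\beta_j\|$, depending only on the race, with the following property.

- If $\lambda<0$, it bounds the component of $B_j$ orthogonal to $\{\mu_k:k\in S_j\}$ while $j$ is dormant. This is possible by Lemma 2.
- If $\lambda>0$, it bounds $B_{jk}(\tau_k)$ for all $k\in V_j\setminus S_j$. Such a cluster leaves $U$ while $j$ is still dormant.
- If $\lambda=0$, it bounds $(\beta_{jk}^{2-p}-\beta_{o(k)k}^{2-p})^{-1/(p-2)}$ for all $k\in V_j\setminus S_j$.

Set $A=(K+1)A_0+3$, and define $R$ by $(R/2)^d(2\sqrt K)^{-p}=\sqrt K+2$. Below, $\epsilon$ is sufficiently small. The constants $c,C>0$ may depend on $A,R,T$ and the fixed data, but not on $\epsilon$.

**Stopping time.** Let $n_j=b_j-\sum_{k\in S_j}b_{jk}\mu_k$. Let $t^\circ$ be the minimum of $T\delta^{-\eta}$ and the first time at which one of the conditions

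$$\|b_j\|<R,\qquad b_{jk}>0\ \ (k\in S_j),\qquad\|n_j\|<A\delta+\omega\|b_j\| \tag{C.2}$$

fails for some $j$. All estimates in Appendices C and D hold uniformly on $[0,t^\circ]$.

For $j=o(k)$, put $u_k=1-\|b_j\|^{d-p}b_{jk}^p$. We will use the elementary bound

$$\|b\|^{d-p}a^p\le Ca^{d_0}\qquad\text{for }0\le a\le\|b\|\le R. \tag{C.3}$$

By (C.3), we can fix $\gamma>0$ such that $b_{o(k)k}\le\gamma$ implies $u_k\ge3/4$. Let $t_k$ be the minimum of $t^\circ$ and the first time at which $b_{o(k)k}=\gamma$. Let $\bar r_k$ be the maximum of $|r|$ over the training points of cluster $k$.

**Lemma 3.**

(a) *On cluster $k$ we have $y_kr=u_k+O(\chi)$. Moreover, $\|b_j\|\le R/2$ for all $j$.*

(b) *Before $t_k$ we have $1/2\le y_kr\le1+o(1)$ on cluster $k$, and $\int_0^{t_k}|1-u_k|\,dt=o(\delta^{-\eta})$. On $(t_k,t^\circ]$ we have $b_{o(k)k}\ge\gamma$.*

(c) *We have $\int_{t_k}^{t^\circ}\bar r_k\,dt\le C(1+\alpha\delta^{-\eta})$. For $t>\max_lt_l$, we have $|u_k(t)|\le Ce^{-c(t-\max_lt_l)}+C\chi$.*

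*Proof.* (a) Let $x$ belong to cluster $k$ and let $j\ne o(k)$. By (C.2) and $\alpha\le\omega$,

$$\sigma(\langle b_j,x\rangle)\le C\big(\min\{\|b_j\|,\delta\}+\omega\|b_j\|\big).$$

By (C.3) and (C.1), this neuron contributes $O(\delta^{d_0}+\omega^p)=O(\delta^\eta)$ to $f(x)$. The owner contributes $y_k(1-u_k)+O(\alpha)$. This proves the first claim.

Since the loss is non-increasing, it follows that $|u_k|\le\sqrt K+o(1)$. If $\|b_j\|\ge R/2$, then $\|n_j\|=o(1)$ gives some $k\in S_j$ with $b_{jk}\ge\|b_j\|/(2\sqrt K)$. The choice of $R$ yields $u_k\le-\sqrt K-1$, a contradiction.

(b) The bounds on $y_kr$ follow from (a). Whenever $\|b_j\|$ exceeds a fixed positive constant, (2) gives

$$\dot b_j=\|b_j\|^\lambda\sum_{k\in S_j}u_kb_{jk}^{p-1}\mu_k+O(\chi), \tag{C.4}$$

because the clusters outside $S_j$ contribute $O(\omega^{p-1})$.

For any fixed $\gamma'\in(0,\gamma)$, the coordinate $b_{o(k)k}$ therefore increases at a speed bounded away from zero throughout $[\gamma',\gamma]$. It crosses this interval at most once, in time $O(1)$. Below $\gamma'$ we have $|1-u_k|\le C(\gamma')^{d_0}$. Letting $\gamma'\to0$ after $\epsilon\to0$ proves the integral bound.

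(c) Fix $j$, and consider an interval on which $J=\{k\in S_j:t_k<t\}$ is constant and nonempty. Let

$$W=\sum_{k\in J}u_k^2,\qquad \psi=\chi+\sum_{k\in S_j\setminus J}|\dot b_{jk}|.$$

Differentiating and using (C.4),

$$-\tfrac12\dot W=\|b_j\|^{d-p+\lambda}\Big[p\sum_{k\in J}u_k^2b_{jk}^{2p-2}+\frac{d-p}{\|b_j\|^2}\Big(\sum_{k\in J}u_kb_{jk}^p\Big)^2\Big]+O(\psi\sqrt W).$$

By Cauchy–Schwarz, the bracket is at least $d_0\sum_{k\in J}u_k^2b_{jk}^{2p-2}\ge d_0\gamma^{2p-2}W$. If the interval starts at $t'$, we obtain

$$\sqrt{W(t)}\le Ce^{-c(t-t')}+C\int_{t'}^te^{-c(t-s)}\psi(s)\,ds. \tag{C.5}$$

For $k\in S_j\setminus J$, the coordinate $b_{jk}$ is bounded and satisfies $\dot b_{jk}\ge-C\chi$. Its total variation on the interval is thus at most $C(1+\chi\delta^{-\eta})$. Hence $\int\psi\le C(1+\alpha\delta^{-\eta})$.

Integrating (C.5) over the at most $K$ intervals and using (a) proves the first claim. After $\max_lt_l$ we have $\psi=\chi$, which proves the second. ∎

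Take any sequence $\epsilon\to0$, and pass to a subsequence along which

$$\delta^\eta t^\circ\to\tau^\circ,\qquad \delta^\eta t_k\to\hat\tau_k\le\tau^\circ\quad\text{for all }k.$$

Let $\hat B_j$ solve (3) from $\beta_j$ with $U(\tau)=\{k:\hat\tau_k>\tau\}$.

**Lemma 4.** *If $\hat B_j$ exists on $[0,\tau']$, then $b_j(\delta^{-\eta}\tau)/\delta-\hat B_j(\tau)\to0$ uniformly for $\tau\le\min\{\tau',\delta^\eta t^\circ\}$.*

*Proof.* Since $\lambda+p-2=\eta$, the rescaled curve satisfies the differential equation in (2), with the same residuals, in the time variable $\tau$. By Lemma 3, the residual at each point of cluster $k$ differs from $y_k\mathbb 1_{\tau<\hat\tau_k}$ by $o(1)$ in $L^1(d\tau)$. The points converge to their centers. The vector fields are uniformly Lipschitz on a compact neighborhood of $\hat B_j([0,\tau'])$ that avoids zero. Grönwall's inequality gives the claim. ∎

## D. The Threshold, Part Three: Activation

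For $\lambda\ge0$ we must track the small coordinates to precision $o(\delta)$, even while other coordinates move by a constant amount. Define

$$g_{jk}=s_j\|b_j\|^\lambda\,\mathbb E_k[r\,\sigma^{p-1}(\langle b_j,x\rangle)],\qquad \tilde b_j(t)=\delta\beta_j+\sum_k\mu_k\int_0^tg_{jk}.$$

**Lemma 5.** *Let $\lambda\ge0$. Then $\|b_j-\tilde b_j\|=o(\delta)$, and the following hold.*

(a) *If $k\in V_j$ and $t\le t_k$, then $\tilde b_{jk}\ge\delta\beta_{jk}$ and*
$$\tfrac{d}{dt}\tilde b_{jk}=(1+o(1))\,\mathbb E_k[y_kr]\,\|b_j\|^\lambda\tilde b_{jk}^{p-1}\ge\tfrac13\|b_j\|^\lambda\tilde b_{jk}^{p-1}.$$

(b) *If $k\notin S_j$, then $\tilde b_{jk}$ changes by $o(\delta)$ on $[t_k,t^\circ]$.*

(c) *If $k\notin V_j$, then $|\tilde b_{jk}|\le\delta|\beta_{jk}|+o(\delta)$.*

*Proof.* Define $\bar g_{jk}$ like $g_{jk}$, with $|r|$ in place of $s_jr$. By (2),

$$\|b_j-\tilde b_j\|\le E:=C\alpha\sum_k\int_0^{t^\circ}\bar g_{jk}.$$

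For $k\notin S_j$ we have $\bar g_{jk}\le C\delta^{p-1}\bar r_k$. Its total integral is $O(1)$, because $\eta\le p-1$. By Lemma 3(c), its integral after $t_k$ is $O(\delta^{p-1}+\alpha)=o(\delta)$. This proves (b).

For $k\in S_j$ we have $\bar g_{jk}=g_{jk}$ before $t_k$, so that part of the integral is at most $R+E$. The rest is at most $C(1+\alpha\delta^{-\eta})$. Altogether,

$$E\le C\alpha(1+\alpha\delta^{-\eta}+E),$$

and (C.1) gives $E=o(\delta)$.

Consequently $\langle b_j,x\rangle=\tilde b_{jk}+o(\delta)$ on cluster $k$. Together with Lemma 3(b), this proves (a). It also shows that $g_{jk}=0$ whenever $\tilde b_{jk}$ lies below a level $-o(\delta)$. So if $\beta_{jk}<0$, then $\tilde b_{jk}$ is constant. If $\beta_{jk}>0$ and $y_k=-s_j$, then $\tilde b_{jk}$ is non-increasing until $t_k$ and cannot cross that level. With (b), this proves (c). ∎

**Lemma 6.** *Let $\lambda\ne0$, and let $k$ be the leading cluster of neuron $j$. Fix $M\ge4A$, and suppose $b_{jk}(t')\ge M\delta$ at some $t'\le t_k$. Then, with $C$ independent of $M$,*

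$$t_l\le t'+C(M\delta)^{-\eta}+o(\delta^{-\eta})\qquad\text{for all }l\in S_j.$$

*If moreover $\lambda<0$ and $\|n_j(t')\|\le(A_0+1)\delta$, then on $[t',t^\circ]$ we have $b_{jk}>0$ and*

$$\|n_j\|\le(A_0+1+CM^{2-p})\delta+o(\omega)\|b_j\|.$$

*Proof.* **Case $\lambda>0$.** Until $t_k$, Lemma 5(a) gives $\frac d{dt}\tilde b_{jk}\ge c\,\tilde b_{jk}^{1+\eta}$. Hence $t_k-t'\le C(M\delta)^{-\eta}$.

After $t_k$ we have $\|b_j\|\ge\gamma$. Every other $l\in S_j$ then satisfies $\frac d{dt}\tilde b_{jl}\ge c\,\tilde b_{jl}^{p-1}$ until $t_l$, starting from at least $\delta\beta_{jl}$. Therefore $t_l\le t_k+C\delta^{2-p}$, and $\delta^{2-p}=\delta^{\lambda-\eta}=o(\delta^{-\eta})$.

**Case $\lambda<0$.** Here $S_j=\{k\}$. While $b_{jk}\ge M\delta$, (C.2) gives $\|b_j\|\le2b_{jk}$. The inner products $\langle b_j,x\rangle$ equal $(1+O(\alpha))b_{jk}$ on cluster $k$. On the other clusters they are at most $A\delta+C\omega b_{jk}$, and $\langle x,\mu_k\rangle=O(\alpha)$ there. Thus, until $t_k$,

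$$\dot b_{jk}\ge\tfrac13\|b_j\|^\lambda b_{jk}^{p-1}\ge c\,b_{jk}^{1+\eta},\qquad
\|\dot n_j\|\le C\|b_j\|^\lambda\big[\delta^{p-1}+(\omega^{p-1}+\alpha)b_{jk}^{p-1}\big].$$

The first inequality keeps $b_{jk}\ge M\delta$ and bounds $t_k-t'$. Dividing the second by the first and integrating in $b_{jk}$ gives

$$\|n_j(t)\|\le\|n_j(t')\|+CM^{2-p}\delta+C(\omega^{p-1}+\alpha)b_{jk}(t).$$

This is the required bound on $[t',t_k]$. In particular, $\|n_j(t_k)\|=o(\omega)$.

After $t_k$ we have $\|b_j\|\ge b_{jk}\ge\gamma$. Using $\|n_j\|+\alpha\le C\omega$ and $\omega^{p-2}=\delta^\eta$,

$$\|\dot n_j\|\le C(\|n_j\|+\alpha)^{p-1}+C\alpha\bar r_k\le C\delta^\eta(\|n_j\|+\alpha)+C\alpha\bar r_k.$$

Grönwall's inequality, Lemma 3(c) and (C.1) now give

$$\|n_j\|\le Ce^{CT}\big(\|n_j(t_k)\|+\alpha+\alpha^2\delta^{-\eta}\big)=o(\omega).\qquad∎$$

## E. The Threshold, Part Four: Proofs of the Main Results

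### E.1. Proof of Theorem 1

We work along the subsequence fixed before Lemma 4. When $\lambda\neq0$ and neuron $j$ has leading cluster $k$, let $\tau_{j,M}$ be the time at which $B_{jk}=2M$ in the race. It precedes the blow-up of $B_j$.

**First claim: $\hat\tau_k=\min\{\tau_k,\tau^\circ\}$ for every $k$.**

Suppose first that $\lambda=0$, so that $\eta=p-2$. By Lemmas 3 and 5(a), $B=\tilde b_{o(k)k}/\delta$ satisfies $dB/d\tau=(1+o(1))B^{p-1}$ while $B\le M$, for each fixed $M$. From level $M$, the remaining rescaled time until $t_k$ is at most $CM^{2-p}$. Letting $M\to\infty$ proves the claim.

For $\lambda\ne0$ we use induction over the blow-ups in the race. Let $j$ blow up at time $\tau''$, and assume the claim for all clusters with $\tau_k<\tau''$. Let

$$\tau'=\min\{\hat\tau_k:\tau_k\ge\tau''\}.$$

Before time $\min\{\tau',\tau''\}$, the sets $U$ defining $B_i$ and $\hat B_i$ coincide.

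Suppose $\tau'<\min\{\tau'',\tau^\circ\}$, and let $k$ attain the minimum defining $\tau'$. Its owner is dormant in the race until at least $\tau''$, so $\hat B_{o(k)}$ exists slightly beyond $\tau'$. Lemma 4 gives $b_{o(k)}(t_k)=O(\delta)$. But $t_k<t^\circ$ for small $\epsilon$, so $b_{o(k)k}(t_k)=\gamma$, a contradiction.

Thus $\tau'\ge\min\{\tau'',\tau^\circ\}$. If $\tau^\circ\le\tau''$, all remaining $\hat\tau_k$ equal $\tau^\circ$ and the claim is proved. Otherwise $\hat B_j=B_j$ before $\tau''$. By Lemma 4, we may apply Lemma 6 at $t'=\delta^{-\eta}\tau_{j,M}$. It gives $\hat\tau_l\le\tau''+CM^{-\eta}$ for $l\in S_j$. Letting $M\to\infty$ completes the induction.

For $\lambda\neq0$, it follows that $\hat B_j(\tau)=B_j(\min\{\tau,\tau^\circ\})$ while $j$ is dormant. Lemma 4 therefore holds with $B_j$ in place of $\hat B_j$.

**Second claim: $t^\circ=T\delta^{-\eta}$ for small $\epsilon$.**

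It suffices to show that the strict inequalities (C.2) still hold at $t^\circ$. The first one holds by Lemma 3(a).

Let $\lambda\ge0$. The owned coordinates are positive by Lemmas 5(a) and 3(b). For $k\in V_j\setminus S_j$, we have $\tilde b_{jk}\le(A_0+o(1))\delta$ until $t_k$, for the following reasons.

- If $\lambda>0$, this follows from Lemma 4 and the choice of $A_0$.
- If $\lambda=0$, Lemma 5(a) gives $dB/d\tau\le(1+o(1))B^{p-1}$ for $B=\tilde b_{jk}/\delta$. We integrate this up to $\delta^\eta t_k\le\tau_k+o(1)$.

Lemma 5(b,c) controls these coordinates after $t_k$ and controls all the other unowned coordinates. The component of $\tilde b_j$ orthogonal to the centers is constant. Hence

$$\|n_j\|\le((K+1)A_0+o(1))\delta<A\delta.$$

Let $\lambda<0$. If $S_j=\emptyset$, Lemma 4 gives $\|b_j\|\le(A_0+1)\delta$ throughout. If $S_j=\{k\}$, fix $M\ge4A$ so large that $CM^{2-p}\le1$ in Lemma 6. Up to time $\min\{\delta^{-\eta}\tau_{j,M},t^\circ\}$, Lemma 4 gives $b_{jk}>0$ and $\|n_j\|\le(A_0+1)\delta$. From then on, Lemma 6 gives $b_{jk}>0$ and

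$$\|n_j\|\le(A_0+2)\delta+o(\omega)\|b_j\|<A\delta+\omega\|b_j\|.$$

This proves the second claim.

**Conclusion of the proof.** We now have $\tau^\circ=T$ and $\delta^\eta t_k\to\tau_k$. By Lemma 3(c), $u_k\to0$ uniformly for $\delta^\eta t\in[T_0,T]$.

Put $z_j=\|b_j\|^{d/p-1}b_j$, so that $f(x)=\sum_js_j\sigma^p(\langle z_j,x\rangle)$. If $S_j\neq\emptyset$, then $z_{jk}^p=1-u_k\to1$ for $k\in S_j$, and the rest of $z_j$ is $O(\|n_j\|)=o(1)$. If $S_j=\emptyset$, then $\|z_j\|=O(\delta^{d/p})$. In both cases

$$z_j\to\sum_{k\in S_j}\mu_k$$

uniformly on that time interval. Every sequence $\epsilon\to0$ has a subsequence with this property, and $\delta^\eta=\epsilon^{m-1}$. The theorem follows. ∎

**Remark 1.** If $\alpha=0$, one may take $T=\infty$. The parameters at time $T_0\delta^{-\eta}$ converge to a point of zero loss. The map $\theta\mapsto(f(\mu_k;\theta))_k$ is $C^1$ because $m>1$. Its differential at that point is onto, since the coordinates $z_{o(k)k}=1$ can be varied independently. Hence $\|\nabla\mathcal L\|^2\ge c\mathcal L$ nearby, and the remaining trajectory has length $O(\sqrt{\mathcal L})=o(1)$.

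### E.2. Proof of Corollary 1

Each neuron sees a given cluster with probability $1/4$, independently of the other neurons.

**Part 1.** By Hoeffding's inequality, a cluster is seen by fewer than $h/8$ neurons with probability at most $e^{-h/32}$. Take a union bound over clusters and apply Theorem 1 and Proposition 1.

**Part 2.** Coverage holds with probability tending to one. As $h\to\infty$ with $D$ fixed, both $\max_j\|w_{j0}\|$ and $\max_{j:s_j=y_k}\langle w_{j0},\mu_k\rangle$ equal $(1+o(1))\sqrt{2\log h}$ in probability.

The owner of $k$ maximizes $\|w_{j0}\|^{p/m}\cos(w_{j0},\mu_k)$, and this maximum is at least $(1-o(1))(2\log h)^{p/(2m)}$. Its cosine with $\mu_k$ therefore tends to one. Since the centers are orthogonal, the owners are distinct with probability tending to one.

**Part 3.** Coverage fails with probability at most $K(3/4)^h$. Let $\Theta_j\in(0,\infty]$ be the blow-up time of (3) with $U=[K]$ held fixed. It is infinite when $V_j=\emptyset$. Otherwise, (B.1) expresses $B_j$ as a function of $\Lambda$, and

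$$\Theta_j=\int_0^{\Lambda^*}\|B_j(\Lambda)\|^{-\lambda}\,d\Lambda,\qquad\Lambda^*=\min_{k\in V_j}\frac{\beta_{jk}^{2-p}}{p-2}.$$

Condition on the whole shape except the signs of the coordinates $\beta_{jk}$ with $y_k=s_j$. Then $V_j$ is a uniformly random subset of that class. Adding a cluster to $V_j$ increases $\|B_j(\Lambda)\|$ pointwise and cannot increase $\Lambda^*$. Since $\lambda>0$, the event

$$\mathcal E_j=\{\Theta_j<\min_{i\ne j}\Theta_i\}$$

is increasing in $V_j$.

Harris's inequality (1960) states that, under a product measure on a discrete cube, an increasing event and a decreasing event are non-positively correlated. Combining it with Hoeffding's inequality,

$$\mathbb P\big(\mathcal E_j,\ |V_j|\le K_{\min}/4\big)\le e^{-K_{\min}/8}\,\mathbb P(\mathcal E_j).$$

The events $\mathcal E_j$ are disjoint. Under coverage, one of them holds almost surely, and the corresponding neuron has $S_j=V_j$. Summing over $j$ and applying Proposition 1 proves the first statement.

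If $\log h=o(K_{\min})$, Hoeffding's inequality and a union bound show that every $V_j$ contains a fraction $1/2+o(1)$ of its class, with probability tending to one. The first neuron of each sign to blow up takes all of its set $V_j$, and every other block $S_i$ lies inside $V_i$. Hence $M_++M_-=(1/2+o(1))K$, and Proposition 1 gives $\sqrt K\rho\to\sqrt2$. ∎
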